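\documentclass[10pt]{article}

\usepackage[top=2.25cm, bottom=2.5cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rk}{rank}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\sou}{\mathrm{s}}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bT}{\mathbf T}
\newcommand{\bL}{\mathbf\Lambda}
\newcommand{\bS}{\mathbf\Sigma}

\title{\LARGE A Short Proof of the Sample Complexity of Active Multi-Task Reinforcement Learning from Human Feedback}
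\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Human comparisons are the expensive input of reinforcement learning from human feedback (RLHF). Chen and Wang showed that, when tasks share a linear representation, sampling source tasks by relevance reduces the number of source comparisons, and the number of target comparisons scales with the latent dimension. We give a short, self-contained proof of their theorems for known and unknown task relevance, with the algorithms unchanged. One lemma handles every maximum likelihood fit in both algorithms, and it uses only a scalar Chernoff bound on a net. The proof needs no matrix Bernstein inequality, no truncation of the noise and no covariance estimation theorem. It also removes the sub-Gaussian assumption and all logarithmic factors except a single $\log(1/\delta)$.
\end{abstract}

\section{Introduction}

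In reinforcement learning from human feedback (RLHF), a reward model is fitted to human comparisons and a policy is then optimized against it \citep{christiano2017,zhu2023}. When a target task has few comparisons, one can borrow data from $M$ related source tasks. \citet{chenwang2024} study the case where all reward parameters lie in a $k$-dimensional subspace of $\R^d$ and the target parameter is a linear combination of the source parameters, with coefficient vector $\nu$. They show that $\tilde{\mathcal O}(C^*\|\nu\|_1^2k(d+M)\varepsilon^{-2})$ source samples give an $\varepsilon$-optimal policy, where $C^*$ is a coverage coefficient. Their main theorem attains the same bound without knowing $\nu$, using a pilot phase and $\tilde{\mathcal O}(C^*k\varepsilon^{-2})$ target samples.

Their proof, the only one we know of, consists of eighteen lemmas. It normalizes the noise of each task by that task's empirical Hessian and bounds it by the matrix Bernstein inequality. It then truncates the resulting vectors and applies the inequality again across tasks. A covariance estimation theorem controls the Hessians. The two fits on the target task are analyzed separately, and one of them needs a third matrix Bernstein argument.

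In this paper, we replace these steps by one argument. We test the data only against the deterministic convex body
\begin{align*}
U=\big\{u:\ \|u\|_{\bE}\le 1,\ \ |x^\top u|\le b\ \text{ for every feature }x\big\},
\end{align*}
where $\bE$ is the reference Fisher information and $b$ is chosen from the sample size. On $U$, the contributions of a sample to the score and to the Hessian are bounded bilinear forms, with variances controlled by $\bE$. A scalar Chernoff bound on a $1/4$-net therefore handles both. The second constraint in $U$ costs nothing. In the source fits and the final target fit, the sample is so large that the constraint is void. In the pilot fit on the target task, an error whose direction violates it must already be small, because the logits are bounded.

The outcome is a single comparison between log-likelihood and Fisher distance, valid for any set of tasks and any subspace (Lemma~\ref{lem:main}). Both theorems follow, including the explicit pilot sample sizes in the formal statement of \citet{chenwang2024}. The complete proof has five lemmas and quotes no outside result.

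\subsection{Related Works}

\paragraph{Dueling Bandits and Logistic Models.}
The pessimistic policy and its analysis come from \citet{zhu2023}. The inequality $|\mu''|\le\mu'$ for the sigmoid $\mu$ underlies the self-concordant analysis of \citet{bach2010}, and Lemma~\ref{lem:taylor} is a known consequence of it; see \citet{faury2020} and \citet{abeille2021}. For a single task, finite-sample bounds in Fisher norm were developed by \citet{ostrovskii2021} and \citet{chardon2024}. With no restriction on design or parameter, a logarithmic factor in the log-likelihood ratio is unavoidable \citep{chardon2026}. Controlling an $L_2$ norm and a supremum norm together is classical in minimum contrast estimation \citep{birge1998}. Lemma~\ref{lem:net} is the textbook net argument for operator norms \citep[Sections 4.2 and 4.4]{vershynin2018}, written for arbitrary norms.

\paragraph{Multi-task Learning.}
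That the joint error has rank at most $2k$ is used in the same way by \citet{du2021}. Sampling by relevance, with the weighted Cauchy--Schwarz step behind it, is due to \citet{chen2022}. The $\ell_1$ allocation and the use of the Lasso are due to \citet{wang2023}. Shared representations for preference data are also studied by \citet{park2024} and \citet{mukherjee2025}. The model and algorithms below belong to \citet{chenwang2024}. So does the deterministic reduction from estimation errors to the final guarantee, including the corrected relevance vector $\tilde\nu$, which we prove again in condensed form. Our contribution is the common elementary treatment of all the estimation errors.

\subsection{Notations}

We write $[M]=\{1,\dots,M\}$ and $\|u\|_{\mathbf A}^2=u^\top\mathbf Au$. The symbols $\lesssim$ and $\mathcal O$ hide factors that are polynomial in the constants $L,1/C_1,C_2$ of Section~\ref{sec:prelim} and in a tuning constant $C_0$, and that depend on nothing else. \citet{chenwang2024} likewise treat these as constants. The failure probability is $\delta\in(0,1/2]$, and
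\begin{align*}
D_\sou=k\big(d+M+\log(1/\delta)\big).
\end{align*}

\section{Preliminaries}\label{sec:prelim}

Tasks $1,\dots,M$ are sources and task $M+1$ is the target. In task $m$, action $a$ in context $s$ has reward $\phi(s,a)^\top\theta_m^*$, where $\phi(s,a)\in\R^d$ is known. A comparison of two actions has feature $x=\phi(s,a^1)-\phi(s,a^2)$, and $\mathcal X_m$ is the set of such features in task $m$. A sample from task $m$ is a pair $(x,y)$, where $x$ has a fixed distribution on $\mathcal X_m$ and $y\in\{0,1\}$ follows the Bradley--Terry model
\begin{align*}
\mathbb P(y=1\mid x)=\mu(x^\top\theta_m^*),\qquad \mu(t)=1/(1+e^{-t}).
\end{align*}
Samples are independent, and each fit draws new ones. The learner knows domains $\Theta_m\ni\theta_m^*$. We put $\theta^*=\theta^*_{M+1}$, $\Theta=\Theta_{M+1}$ and $\bT=(\theta_1^*,\dots,\theta_M^*)\in\R^{d\times M}$.

\begin{assumption}\label{as:rank}
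We have $\rk\bT\le k\le d$, and $\theta^*=\bT\nu$ for some $\nu\in\R^M$.
\end{assumption}

\begin{assumption}\label{as:bound}
For all $m\in[M+1]$, $x\in\mathcal X_m$ and $\theta\in\Theta_m$, we have $|x^\top\theta|\le L$, $\|x\|_2\le B_x$ and $\|\theta_m^*\|_2\le B_\theta$.
\end{assumption}

Swapping the two actions changes the sign of $x$, so the first condition is equivalent to the one-sided form in \citet{chenwang2024}.

\paragraph{Active Multi-task Learning.}
Given an integer budget $N\ge M$ and a vector $\nu\in\R^M$, source task $m$ receives
\begin{align}\label{eq:alloc}
n_m=\Big\lceil\Big(\frac{|\nu_m|}{2\|\nu\|_1}+\frac1{2M}\Big)N\Big\rceil
\end{align}
samples, where $|\nu_m|/\|\nu\|_1$ is read as $1/M$ if $\nu=0$. This allocation satisfies
\begin{align}\label{eq:allocprop}
n_m\ge\frac N{2M},\qquad \sum_{m=1}^M\frac{\nu_m^2}{n_m}\le\frac{2\|\nu\|_1^2}N,\qquad N\le\sum_{m=1}^Mn_m\le2N.
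\end{align}

\paragraph{Fisher Information Assumption.}
The log-likelihood at logit $t$ is $\ell(t,y)=y\log\mu(t)+(1-y)\log(1-\mu(t))$. Task $m$ has Fisher information $\bE_m=\EE[\mu'(x^\top\theta_m^*)xx^\top]$.

\begin{assumption}\label{as:fisher}
For some $\bE\succ0$ and $0<C_1\le1\le C_2$, we have $C_1\bE\preceq\bE_m\preceq C_2\bE$ for all $m\in[M+1]$.
\end{assumption}

\citet{chenwang2024} also assume that the normalized features are centered and $\rho_x$-sub-Gaussian, and that $B_x^2B_\theta^2\lesssim kd$. We need none of these conditions. Let $\sigma$ be the least eigenvalue of $\bE$ and let $K=B_x^2/\sigma$. For every feature $x$ and every $u\in\R^d$,
\begin{align}\label{eq:K}
|x^\top u|\le\sqrt K\,\|u\|_{\bE}.
\end{align}

\paragraph{Learning Objective.}
Target contexts have distribution $\rho$. For a policy $\pi$, let $\phi_\pi=\EE_{s\sim\rho}[\phi(s,\pi(s))]$, so that its value is $\phi_\pi^\top\theta^*$. Let $\pi^*$ be the optimal policy, whose value is assumed positive, as in \citet{chenwang2024}. We call $\pi$ $\varepsilon$-optimal if $(\phi_{\pi^*}-\phi_\pi)^\top\theta^*\le\varepsilon$.

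\section{Algorithm and Theory}

We recall the two algorithms of \citet{chenwang2024} and state their guarantees. The optima in their definitions are assumed to be attained, and ties may be broken in any way.

\subsection{Results for the Known Task Relevance Setting}

Both algorithms use two routines. The first, $\texttt{Fit}(N,\nu,\lambda)$, draws source samples $(x_{m,i},y_{m,i})$ according to \eqref{eq:alloc} and returns
\begin{align*}
\hat\bT=(\hat\theta_1,\dots,\hat\theta_M)&=\argmax_{\substack{\theta_m\in\Theta_m,\ m\in[M]\\ \rk(\theta_1,\dots,\theta_M)\le k}}\ \sum_{m=1}^M\Big(\sum_{i=1}^{n_m}\ell(x_{m,i}^\top\theta_m,y_{m,i})-n_m\lambda\|\theta_m\|_2^2\Big),\\
\hat\bS&=\frac1N\sum_{m=1}^M\sum_{i=1}^{n_m}\mu'(x_{m,i}^\top\hat\theta_m)\,x_{m,i}x_{m,i}^\top.
\end{align*}
The second has a radius parameter $\alpha$ and returns the pessimistic policy
\begin{align*}
\texttt{Policy}(\hat\theta,\bL)=\argmax_\pi\,\min_{\theta\in\mathcal C}\,\phi_\pi^\top\theta,\qquad \mathcal C=\{\theta:\|\theta-\hat\theta\|_{\bL}\le\alpha\varepsilon\}.
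\end{align*}

\begin{algorithm}[H]
\caption{Known task relevance \citep{chenwang2024}.}\label{alg:known}
\begin{algorithmic}[1]
\STATE $(\hat\bT,\hat\bS)=\texttt{Fit}(N,\nu,\lambda)$.
\RETURN $\texttt{Policy}(\hat\bT\nu,\ \hat\bS+\lambda\bI)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:known}
Let Assumptions \ref{as:rank}--\ref{as:fisher} hold, and put $\bH=\bE+\lambda\bI$ and $C^*=\|\phi_{\pi^*}\|_{\bH^{-1}}^2$. For all small enough $\varepsilon$, a budget
\begin{align*}
N=\mathcal O\big(C^*\|\nu\|_1^2D_\sou\,\varepsilon^{-2}\big)
\end{align*}
suffices for Algorithm~\ref{alg:known} to return an $\varepsilon$-optimal policy with probability at least $1-\delta$.
\end{theorem}

Appendix~\ref{app:known} gives the tuning, an explicit range of $\varepsilon$, and the complete proof.

\begin{remark}
The hidden constant is polynomial in $L$. Thus the quantity $\kappa=\sup_{|t|\le L}1/\mu'(t)$ enters only through the Fisher information, as in the original theorem.
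\end{remark}

\begin{remark}
To exploit the low rank, the original proof replaces the square root of each empirical Hessian by $\sqrt{n_m}\,\bH^{1/2}$ inside an inner product. A two-sided matrix inequality does not by itself justify this replacement. The issue does not arise here, since we never normalize by a random matrix.
\end{remark}

\begin{proof}[\textbf{Proof Sketch of Theorem \ref{thm:known}}]
Lemma~\ref{lem:main} compares the loss in log-likelihood of a rank-$r$ perturbation with its weighted squared Fisher norm, up to an additive error $\mathcal O(r(d+M+\log(1/\delta)))$. The perturbation $\hat\bT-\bT$ has rank at most $2k$, and its loss is at most the penalty at $\bT$. Hence $\sum_mn_m\|\hat\theta_m-\theta_m^*\|_\bE^2\lesssim D_\sou$. Cauchy--Schwarz bounds the error of $\hat\bT\nu$, and pessimism converts this into a bound on the policy.
\end{proof}

\subsection{Results for the Unknown Task Relevance Setting}

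Let $\nu^*$ minimize $\|\nu\|_1$ subject to $\bT\nu=\theta^*$. For a subspace $W$, the routine $\texttt{Target}(n,\lambda,W)$ draws $n$ target samples and returns
\begin{align*}
\argmax_{\theta\in W\cap\Theta}\ \sum_{i=1}^n\ell(x_i^\top\theta,y_i)-n\lambda\|\theta\|_2^2.
\end{align*}

\paragraph{Estimating $\nu^*$.}
The learner has a prior $\nu^0$ with $\|\nu^0\|_1=1$, for instance the uniform one, and a number $R$ such that
\begin{align*}
\nu^*\in\Theta_\nu=\Big\{w\in\R^M:\sum_{m=1}^M w_m^2/|\nu_m^0|\le R\Big\}.
\end{align*}
If $\nu_m^0=0$, this constraint means that $w_m=0$. The first phase fits the sources and the target on pilot samples, and then regresses one fit on the other by the Lasso.

\paragraph{Estimating $\theta^*$.}
The second phase allocates the main source budget by the Lasso solution and fits the target within the learned subspace. We take $\theta^*$ to be an interior point of $\Theta$. This makes explicit the ``proper $\Theta$'' that \citet{chenwang2024} require in their analysis of the last fit. Without a condition of this kind, the learned subspace could miss $\Theta$.

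\begin{algorithm}[H]
\caption{Unknown task relevance \citep{chenwang2024}.}\label{alg:unknown}
\begin{algorithmic}[1]
\STATE $(\hat\bT^\pre,\hat\bS^\pre)=\texttt{Fit}(N_\sou^\pre,\nu^0,\lambda_\sou^\pre)$ and $\hat\theta^\pre=\texttt{Target}(n^\pre,\lambda^\pre,\R^d)$.
\STATE $\bL=\hat\bS^\pre+\lambda_0\bI$, where $\lambda_0=\min(\lambda_\sou^\pre,\lambda^\pre,\lambda_\sou,\lambda)$.
\STATE $\hat\nu=\argmin_{w\in\Theta_\nu}\frac12\|\hat\bT^\pre w-\hat\theta^\pre\|_\bL^2+\beta\|w\|_1$.
\STATE $(\hat\bT,\hat\bS)=\texttt{Fit}(N_\sou,\hat\nu,\lambda_\sou)$ and $\hat\theta=\texttt{Target}(n,\lambda,\operatorname{range}\hat\bT)$.
\RETURN $\texttt{Policy}(\hat\theta,\bL)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:unknown}
Let Assumptions \ref{as:rank}--\ref{as:fisher} hold, with $\theta^*$ interior to $\Theta$, and put $\bH=\bE+\lambda_0\bI$ and $C^*=\|\phi_{\pi^*}\|_{\bH^{-1}}^2$. For all small enough $\varepsilon$, budgets
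\begin{align*}
N_\sou=\mathcal O\big(C^*\|\nu^*\|_1^2D_\sou\,\varepsilon^{-2}\big),\qquad n=\mathcal O\big(C^*(k+\log(1/\delta))\,\varepsilon^{-2}\big),
\end{align*}
together with pilot budgets independent of $\varepsilon$, suffice for Algorithm~\ref{alg:unknown} to return an $\varepsilon$-optimal policy with probability at least $1-\delta$.
\end{theorem}

Appendix~\ref{app:unknown} gives the formal statement and the complete proof. Remark~\ref{rem:compare} checks that it implies the formal statement of \citet{chenwang2024}.

\begin{proof}[\textbf{Proof Sketch of Theorem \ref{thm:unknown}}]
Lemma~\ref{lem:main} applies to each of the four fits. After the two pilot fits, comparing the Lasso objective at $\hat\nu$ and at $\nu^*$ gives an exact representation $\theta^*=\bT\tilde\nu$ with $\sum_m\tilde\nu_m^2/n_m\lesssim\|\nu^*\|_1^2/N_\sou$. The learned subspace then contains the accurate point $\hat\bT\tilde\nu$. The last fit does at least as well as this point, and its error lies in a space of dimension at most $k+1$ that is fixed before its samples are drawn.
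\end{proof}

\section{Conclusion}

The guarantees for active multi-task RLHF follow from one comparison between log-likelihood and Fisher distance, proved by a scalar Chernoff bound on a suitable convex body. The argument leaves two features of the algorithms as they were. Their tuning depends on unknown quantities such as $C^*$ and $\|\nu^*\|_1$, and they solve a rank-constrained problem exactly.

\appendix

\section{Notations}\label{app:notation}

Consider a nonempty set of tasks $I\subseteq[M+1]$, with $n_m\ge1$ samples from each $m\in I$. Define the noise, the score and the empirical Fisher information by
\begin{align*}
\eta_{m,i}=y_{m,i}-\mu(x_{m,i}^\top\theta_m^*),\qquad
g_m=\sum_{i=1}^{n_m}\eta_{m,i}x_{m,i},\qquad
\hat\bE_m=\frac1{n_m}\sum_{i=1}^{n_m}\mu'(x_{m,i}^\top\theta_m^*)\,x_{m,i}x_{m,i}^\top.
\end{align*}
We have $|\eta_{m,i}|\le1$. Given $x_{m,i}$, the noise has mean zero and variance $\mu'(x_{m,i}^\top\theta_m^*)$. For a matrix $\Delta$ with columns $(\Delta_m)_{m\in I}$, define its squared Fisher norm and its loss in log-likelihood by
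\begin{align*}
Q(\Delta)=\sum_{m\in I}n_m\|\Delta_m\|_\bE^2,\qquad
F(\Delta)=\sum_{m\in I}\sum_{i=1}^{n_m}\Big[\ell(x_{m,i}^\top\theta_m^*,y_{m,i})-\ell\big(x_{m,i}^\top(\theta_m^*+\Delta_m),y_{m,i}\big)\Big].
\end{align*}

We write $\tau=\varepsilon/\sqrt{C^*}$. The tuning constant $C_0\ge1$ is arbitrary and fixed. The letter $\Gamma\ge1$ denotes a sufficiently large constant, polynomial in $L,1/C_1,C_2,C_0$. Constants hidden by $\lesssim$ never depend on $\Gamma$.

\section{Proof of Theorem~\ref{thm:known}}\label{app:known}

\begin{theorem}[Formal Version of Theorem~\ref{thm:known}]\label{thm:known1}
Let Assumptions \ref{as:rank}--\ref{as:fisher} hold, and suppose that
\begin{gather}
\tau^2\le\min\big(1,\|\nu\|_1^2/M\big)\cdot\min\big(1/K,\ \sigma B_\theta^2\big),\label{eq:small}\\
1/C_0\le\alpha\sqrt{C^*}\le\sqrt{C_1}/5.\label{eq:alpha}
\end{gather}
If $N\ge\Gamma C^*\|\nu\|_1^2D_\sou\varepsilon^{-2}$ and $0\le N\lambda/M\le C_0k/B_\theta^2$, then Algorithm~\ref{alg:known} returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.
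\end{theorem}

Since the optimal value is positive, $\nu\ne0$ and $\phi_{\pi^*}\ne0$. Since also $\lambda\le C_0kM/B_\theta^2$, the coefficient $C^*$ is bounded away from zero. Hence \eqref{eq:small} holds for all $\varepsilon$ below a threshold that depends on neither $N$ nor $\delta$. Substituting \eqref{eq:small} into the bound $N\ge\Gamma\|\nu\|_1^2D_\sou/\tau^2$ gives
\begin{align}\label{eq:conseq}
N\ge\Gamma KMD_\sou,\qquad \lambda\le\frac{C_0kM}{NB_\theta^2}\le\frac{C_0\sigma}\Gamma\le\sigma.
\end{align}

\subsection{Auxiliary Lemmas}

\begin{lemma}[Taylor remainder]\label{lem:taylor}
For $t,h\in\R$ and $y\in\{0,1\}$, we have $e^{-|h|}\le\mu'(t+h)/\mu'(t)\le e^{|h|}$ and
\begin{align*}
\frac{\mu'(t)h^2}{2+|h|}\le\ell(t,y)-\ell(t+h,y)+(y-\mu(t))h\le e^{|h|}\mu'(t)h^2.
\end{align*}
\end{lemma}

\begin{proof}
The first claim follows from $|(\log\mu')'|=|1-2\mu|\le1$. Since $\partial_t\ell=y-\mu(t)$, the middle expression equals $h^2\int_0^1(1-z)\mu'(t+zh)\,dz$. Now integrate the bounds $(1-z)^{|h|}\le e^{-z|h|}\le\mu'(t+zh)/\mu'(t)\le e^{|h|}$ against $1-z$.
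\end{proof}

The next lemma is our only probabilistic tool.

\begin{lemma}[Bounded bilinear forms]\label{lem:net}
Let $U$ and $U'$ be the unit balls of normed spaces of dimensions $p$ and $q$. Let $Z_j$ be finitely many independent random bilinear forms with $|Z_j(u,v)|\le1$ and $\sum_j\EE Z_j(u,v)^2\le\omega$ for all $(u,v)\in U\times U'$. Put $S=\sum_j(Z_j-\EE Z_j)$. With probability at least $1-\delta$,
\begin{align*}
\sup_{U\times U'}|S|\le2\big(\omega+(p+q)\log9+\log(1/\delta)\big).
\end{align*}
\end{lemma}

\begin{proof}
Fix $(u,v)$. Since $e^z\le1+z+z^2$ on $[-1,1]$, we have $\EE e^{Z_j}\le\exp(\EE Z_j+\EE Z_j^2)$, and so $\EE e^{S(u,v)}\le e^\omega$.

A maximal $1/4$-separated subset of $U$ is a $1/4$-net. It has at most $9^p$ points, because the open balls of radius $1/8$ around them are disjoint and lie in $\frac98U$. Choose such a net in $U'$ as well. By Markov's inequality and a union bound, with probability at least $1-\delta$ every pair of net points satisfies $S\le t:=\omega+\log(9^{p+q}/\delta)$. If $u_0,v_0$ are net points nearest to $u,v$, then
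\begin{align*}
S(u,v)=S(u_0,v_0)+S(u-u_0,v)+S(u_0,v-v_0)\le t+\tfrac12\sup_{U\times U'}S.
\end{align*}
Thus $\sup S\le2t$, and $\sup|S|=\sup S$ because $U=-U$.
\end{proof}

\subsection{Estimation Error}

\begin{lemma}[Likelihood and Fisher distance]\label{lem:main}
In the setting of Appendix~\ref{app:notation}, let $V\subseteq\R^d$ be a nonrandom subspace, and put
\begin{align*}
D=\dim V+|I|+\log(1/\delta),\qquad \underline n=\min_{m\in I}n_m,\qquad A=320C_2/C_1^2.
\end{align*}
If $\underline n\ge AKD$, then with probability at least $1-\delta$ the following hold for all $u\in V$, all $m\in I$, and all $\Delta$ with columns in $V$:
\begin{enumerate}
\item[\rm(a)] $\frac12C_1\|u\|_\bE^2\le u^\top\hat\bE_mu\le2C_2\|u\|_\bE^2$;
\item[\rm(b)] $Q(\Delta)\lesssim D\rk\Delta+\max(F(\Delta),0)$, provided that $\theta_m^*+\Delta_m\in\Theta_m$ for every $m\in I$;
\item[\rm(c)] $F(\Delta)\lesssim D\rk\Delta+Q(\Delta)$, provided that $\|\Delta_m\|_\bE^2\le1/K$ for every $m\in I$.
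\end{enumerate}
If $|I|=1$, then {\rm(b)} holds with probability at least $1-\delta$ for any sample size.
\end{lemma}

\begin{proof}
Put $b=\sqrt{\underline n/(AD)}$ and
\begin{align*}
U=\Big\{u\in V:\ \|u\|_\bE\le1,\ \ |x^\top u|\le b\ \text{ for all }x\in\textstyle\bigcup_{m\in I}\mathcal X_m\Big\}.
\end{align*}
This is the unit ball of a norm on $V$. Steps 1 and 2 hold for any sample sizes.

\textbf{Step 1: The score.}
For $u\in U$ and $v$ in the Euclidean unit ball of $\R^I$, let
\begin{align*}
Z_{m,i}(u,v)=\sqrt{D/n_m}\;v_m\,\eta_{m,i}\,x_{m,i}^\top u.
\end{align*}
These forms are centered and bounded by $b\sqrt{D/\underline n}\le1$. Their second moments sum to $D\sum_mv_m^2\,u^\top\bE_mu\le C_2D$. By Lemma~\ref{lem:net}, with probability at least $1-\delta/2$, their sum is at most $2(C_2D+3D)\le8C_2D$ in absolute value. Hence
\begin{align}\label{eq:score}
\Big|\sum_{m\in I}\frac{v_m}{\sqrt{n_m}}\,g_m^\top u\Big|\le8C_2\sqrt D\,\|v\|_2\qquad\text{for all }u\in U,\ v\in\R^I.
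\end{align}

\textbf{Step 2: The Hessian.}
Put $\gamma=C_1/(8C_2)$. For fixed $m$ and $u,v\in U$, let
\begin{align*}
Z_i(u,v)=\gamma b^{-2}\mu'(x_{m,i}^\top\theta_m^*)\,(x_{m,i}^\top u)(x_{m,i}^\top v).
\end{align*}
These forms are bounded by $1$. Since $(\mu')^2\le\mu'$ and $|x_{m,i}^\top v|\le b$, their second moments sum to at most $\gamma^2b^{-2}C_2n_m$. Their centered sum is $\gamma b^{-2}n_m\,u^\top(\hat\bE_m-\bE_m)v$. Apply Lemma~\ref{lem:net} for each $m$ with failure probability $\delta/(2|I|)$, and note that $2\dim V\log9+\log(2|I|/\delta)\le5D$. With probability at least $1-\delta/2$, for all $u\in U$ and $m\in I$,
\begin{align}\label{eq:hess}
|u^\top(\hat\bE_m-\bE_m)u|\le2\gamma C_2+\frac{10Db^2}{\gamma n_m}\le2\gamma C_2+\frac{10}{\gamma A}=\frac{C_1}2.
\end{align}
From now on, assume \eqref{eq:score} and \eqref{eq:hess}.

\textbf{Step 3: Subspaces whose unit vectors lie in $U$.}
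Let $W\subseteq V$ be any subspace whose $\bE$-unit vectors all lie in $U$. We prove (a)--(c) with $W$ in place of $V$. Claim (a) follows from \eqref{eq:hess} and Assumption~\ref{as:fisher} by scaling.

Let $\Delta$ have rank $r$ and columns in $W$. Take an $\bE$-orthonormal basis $u_1,\dots,u_r$ of its column space, and write $\sqrt{n_m}\Delta_m=\sum_jv_{j,m}u_j$. Then $\sum_j\|v_j\|_2^2=Q(\Delta)$, and \eqref{eq:score} gives
\begin{align*}
\Big|\sum_{m\in I}g_m^\top\Delta_m\Big|\le8C_2\sqrt D\sum_{j=1}^r\|v_j\|_2\le8C_2\sqrt{rD\,Q(\Delta)}.
\end{align*}
Now sum Lemma~\ref{lem:taylor} over all samples, with $t=x_{m,i}^\top\theta_m^*$ and $h=x_{m,i}^\top\Delta_m$. The middle terms add up to $F(\Delta)+\sum_mg_m^\top\Delta_m$. By (a), the terms $\mu'(t)h^2$ add up to a number between $\frac12C_1Q(\Delta)$ and $2C_2Q(\Delta)$. In (b) we have $|h|\le2L$ by Assumption~\ref{as:bound}, and in (c) we have $|h|\le1$ by \eqref{eq:K}. The two cases therefore give, respectively,
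\begin{align*}
\frac{C_1}{4+4L}\,Q(\Delta)\le F(\Delta)+8C_2\sqrt{rD\,Q(\Delta)},\qquad
F(\Delta)\le2eC_2\,Q(\Delta)+8C_2\sqrt{rD\,Q(\Delta)}.
\end{align*}
Claims (b) and (c) follow by the AM--GM inequality.

\textbf{Step 4: Finishing the proof.}
If $\underline n\ge AKD$, then $b\ge\sqrt K$, and by \eqref{eq:K} we may take $W=V$.

Now let $I=\{m\}$, with any sample size, and let $\Delta\ne0$ be as in (b). If $\Delta/\|\Delta\|_\bE\in U$, take $W=\R\Delta$. Otherwise some $x\in\mathcal X_m$ satisfies $b\|\Delta\|_\bE<|x^\top\Delta|\le2L$. Then $Q(\Delta)\le4L^2n_m/b^2=4L^2AD$, so (b) holds again.
\end{proof}

\begin{lemma}[Source fit]\label{lem:source}
Let $N\ge\Gamma KMD_\sou$ and $0\le N\lambda/M\le C_0k/B_\theta^2$. For any fixed allocation vector $\nu'$, with probability at least $1-\delta$ the output of $\textup{\texttt{Fit}}(N,\nu',\lambda)$ satisfies
\begin{gather}
\|(\hat\bT-\bT)w\|_\bE^2\lesssim D_\sou\sum_{m=1}^M\frac{w_m^2}{n_m}\qquad\text{for all }w\in\R^M,\label{eq:source}\\
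\tfrac16C_1\bE\preceq\hat\bS\preceq11C_2\bE.\label{eq:Sigma}
\end{gather}
\end{lemma}

\begin{proof}
Since $C_1\sigma\bI\preceq\bE_m\preceq B_x^2\bI$, we have $K\ge C_1$. Thus $N\ge M$ and \eqref{eq:allocprop} holds. As $n_m\ge N/(2M)$, Lemma~\ref{lem:main} applies with $I=[M]$, $V=\R^d$ and $D=D_\sou/k$.

The matrix $\Delta=\hat\bT-\bT$ has rank at most $2k$. Since $\bT$ is feasible,
\begin{align*}
F(\Delta)\le\lambda\sum_mn_m\|\theta_m^*\|_2^2\le2C_0kM.
\end{align*}
Part (b) gives $Q(\Delta)\lesssim D_\sou$, and \eqref{eq:source} follows by Cauchy--Schwarz.

By \eqref{eq:K}, $|x_{m,i}^\top\Delta_m|^2\le KQ(\Delta)/n_m\lesssim1/\Gamma$, so $|x_{m,i}^\top\Delta_m|\le1$. By Lemma~\ref{lem:taylor}, $\hat\bS$ then lies between $e^{-1}$ and $e$ times $N^{-1}\sum_mn_m\hat\bE_m$. By part (a) and \eqref{eq:allocprop}, this last matrix lies between $\frac12C_1\bE$ and $4C_2\bE$, which proves \eqref{eq:Sigma}.
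\end{proof}

\subsection{Proof of Main Theorem}

\begin{lemma}[Pessimism]\label{lem:policy}
Let $0\le\lambda\le\sigma$, $\bH=\bE+\lambda\bI$ and $C^*=\|\phi_{\pi^*}\|_{\bH^{-1}}^2$. Let $\hat\bS$ satisfy \eqref{eq:Sigma}, and let $\alpha$ satisfy \eqref{eq:alpha}. Then $\bL=\hat\bS+\lambda\bI$ satisfies
\begin{align}\label{eq:Lambda}
\tfrac16C_1\bH\preceq\bL\preceq12C_2\bE.
\end{align}
If moreover $\|\hat\theta-\theta^*\|_\bE^2\le\tau^2/(12C_2C_0^2)$, then $\pi=\textup{\texttt{Policy}}(\hat\theta,\bL)$ is $\varepsilon$-optimal.
\end{lemma}

\begin{proof}
The first claim follows from $0\preceq\lambda\bI\preceq\bE$. It gives $\|\hat\theta-\theta^*\|_\bL\le\tau/C_0\le\alpha\varepsilon$, so $\theta^*\in\mathcal C$. The set $\mathcal C$ has $\bL$-diameter $2\alpha\varepsilon$, and hence
\begin{align*}
\phi_\pi^\top\theta^*\ge\min_{\theta\in\mathcal C}\phi_\pi^\top\theta\ge\min_{\theta\in\mathcal C}\phi_{\pi^*}^\top\theta\ge\phi_{\pi^*}^\top\theta^*-2\alpha\varepsilon\|\phi_{\pi^*}\|_{\bL^{-1}}.
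\end{align*}
The subtracted term is at most $2\alpha\varepsilon\sqrt{6C^*/C_1}\le(2\sqrt6/5)\varepsilon<\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known1}]
By \eqref{eq:conseq}, Lemma~\ref{lem:source} applies. Together with \eqref{eq:allocprop}, it gives
\begin{align*}
\|\hat\bT\nu-\theta^*\|_\bE^2\lesssim D_\sou\|\nu\|_1^2/N\le\tau^2/\Gamma.
\end{align*}
For large $\Gamma$, Lemma~\ref{lem:policy} finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

The pilot budgets involve the task diversity constant of \citet{chenwang2024}.

\begin{definition}\label{def:Ctheta}
With $\bH=\bE+\lambda_0\bI$, let $C_\theta$ be the least number such that every $\theta\in\operatorname{range}\bT$ can be written as $\bT z$ with $\|z\|_2\le C_\theta\|\theta\|_\bH$.
\end{definition}

\begin{theorem}[Formal Version of Theorem~\ref{thm:unknown}]\label{thm:unknown1}
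Let Assumptions \ref{as:rank}--\ref{as:fisher} hold. Let $\varepsilon$ be so small that \eqref{eq:small} holds with $\nu=\nu^*$ and that $\{\theta:\|\theta-\theta^*\|_\bE\le\tau\}\subseteq\Theta$. Suppose that
\begin{align*}
N_\sou^\pre&\ge\Gamma\max\Big(\frac{C_\theta^2R}{\|\nu^*\|_1^2},\ K\Big)MD_\sou,&
n^\pre&\ge\Gamma\,\frac{C_\theta^2M}{\|\nu^*\|_1^2}\big(d+\log(1/\delta)\big),\\
N_\sou&\ge\Gamma C^*\|\nu^*\|_1^2D_\sou\,\varepsilon^{-2},&
n&\ge\Gamma C^*\big(k+\log(1/\delta)\big)\varepsilon^{-2}.
\end{align*}
Let $\alpha$ satisfy \eqref{eq:alpha}, and let the penalties satisfy
\begin{align*}
\frac{N_\sou^\pre\lambda_\sou^\pre}M,\ \ n^\pre\lambda^\pre,\ \ \frac{N_\sou\lambda_\sou}M,\ \ n\lambda\ \in\ \Big[0,\frac{C_0k}{B_\theta^2}\Big],\qquad
\frac1{C_0}\le\frac{\beta\,C_\theta^2M}{\|\nu^*\|_1}\le C_0.
\end{align*}
Then Algorithm~\ref{alg:unknown} returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.
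\end{theorem}

As in \eqref{eq:conseq}, the hypotheses give $N_\sou\ge\Gamma KMD_\sou$ and $\lambda_0\le\lambda_\sou\le\sigma$. Thus $\bE\preceq\bH\preceq2\bE$. In particular, $C_\theta$ is within a factor $\sqrt2$ of its value for $\bH=\bE$, so the pilot budgets can be chosen independently of $\varepsilon$.

\begin{remark}\label{rem:compare}
For $\delta\le1/2$,
\begin{align*}
D_\sou\lesssim k(d+M)\log(1/\delta)^4,\qquad d+\log(1/\delta)\lesssim d\log(d/\delta)^2,\qquad k+\log(1/\delta)\lesssim k\log(d/\delta)^2.
\end{align*}
Substituting these bounds in Theorems \ref{thm:known1} and \ref{thm:unknown1} yields the thresholds in the formal theorems of \citet{chenwang2024}, without their hidden logarithms and their additional $\rho_x^4$ terms. Their ranges for the ridge penalties are contained in ours. The parameters $\alpha$ and $\beta$ have the orders they prescribe, which their proof also uses as two-sided bounds. Hence both of their formal theorems follow.
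\end{remark}

In the proof, we give each of the four fits failure probability $\delta/4$, conditionally on the earlier samples. This changes $D$ and $D_\sou$ by constant factors, which we absorb into $\Gamma$. We work on the event that all four conclusions hold.

\subsection{The First Step}

Put $\varepsilon_\theta^2=\|\nu^*\|_1^2/(MC_\theta^2)$, so that $\beta\|\nu^*\|_1$ is within a factor $C_0$ of $\varepsilon_\theta^2$.

\textbf{The pilot fits.}
The pilot allocation has $n_m^\pre\ge|\nu_m^0|N_\sou^\pre/2$. Hence $\sum_mw_m^2/n_m^\pre\le2R/N_\sou^\pre$ for $w\in\Theta_\nu$, and Lemma~\ref{lem:source} gives
\begin{align}\label{eq:pilots}
\|(\hat\bT^\pre-\bT)w\|_\bE^2\lesssim D_\sou R/N_\sou^\pre\le\varepsilon_\theta^2\qquad\text{for all }w\in\Theta_\nu.
\end{align}
It also gives \eqref{eq:Sigma} for $\hat\bS^\pre$. By \eqref{eq:Lambda}, the norms defined by $\bL$, $\bH$ and $\bE$ are therefore equivalent up to constants.

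For the target, use the last assertion of Lemma~\ref{lem:main} with $I=\{M+1\}$ and $V=\R^d$. Since $\theta^*$ is feasible, $F(\hat\theta^\pre-\theta^*)\le n^\pre\lambda^\pre B_\theta^2\le C_0d$. Therefore
\begin{align}\label{eq:pilott}
\|\hat\theta^\pre-\theta^*\|_\bE^2\lesssim\big(d+\log(1/\delta)\big)/n^\pre\le\varepsilon_\theta^2.
\end{align}

\textbf{The Lasso.}
By \eqref{eq:pilots} and \eqref{eq:pilott}, the residuals $\hat\bT^\pre w-\hat\theta^\pre$ and $\bT w-\theta^*$ differ by $\mathcal O(\varepsilon_\theta)$ in these norms, for all $w\in\Theta_\nu$. The second residual vanishes at $\nu^*$. So the Lasso objective is $\mathcal O(\varepsilon_\theta^2)$ at $\nu^*$, and hence also at its minimizer $\hat\nu$. Both terms of the objective are nonnegative, which gives
\begin{align*}
\|\hat\nu\|_1\lesssim\|\nu^*\|_1,\qquad\|\bT\hat\nu-\theta^*\|_\bH\lesssim\varepsilon_\theta.
\end{align*}
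By Definition~\ref{def:Ctheta}, $\theta^*-\bT\hat\nu=\bT z$ for some $z$ with $M\|z\|_2^2\lesssim MC_\theta^2\varepsilon_\theta^2=\|\nu^*\|_1^2$. Put $\tilde\nu=\hat\nu+z$, and let $(n_m)$ be the allocation \eqref{eq:alloc} for $N_\sou$ and $\hat\nu$. By \eqref{eq:allocprop},
\begin{align}\label{eq:tildenu}
\bT\tilde\nu=\theta^*,\qquad\sum_{m=1}^M\frac{\tilde\nu_m^2}{n_m}\le\frac4{N_\sou}\big(\|\hat\nu\|_1^2+M\|z\|_2^2\big)\lesssim\frac{\|\nu^*\|_1^2}{N_\sou}.
\end{align}

\subsection{The Second Step}

\textbf{The source fit.}
Given the pilot samples, the allocation is fixed, so Lemma~\ref{lem:source} applies. By \eqref{eq:tildenu}, the point $\tilde\theta=\hat\bT\tilde\nu$ satisfies
\begin{align*}
\|\tilde\theta-\theta^*\|_\bE^2\lesssim D_\sou\|\nu^*\|_1^2/N_\sou\le\tau^2/\Gamma.
\end{align*}
For large $\Gamma$, this gives $\|\tilde\theta-\theta^*\|_\bE\le\tau$. Thus $\tilde\theta\in\Theta\cap\operatorname{range}\hat\bT$ is feasible for the last fit. By \eqref{eq:small}, we also have $\|\tilde\theta-\theta^*\|_\bE^2\le1/K$ and $\|\tilde\theta\|_2\le B_\theta+\tau/\sqrt\sigma\le2B_\theta$.

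\textbf{The target fit.}
Condition on all earlier samples, and take $I=\{M+1\}$ and $V=\operatorname{range}\hat\bT+\R\theta^*$ in Lemma~\ref{lem:main}. Here $D\le k+2+\log(4/\delta)$. Since $\tau^2\le1/K$, we have $n\ge\Gamma K(k+\log(1/\delta))\ge AKD$, so the lemma applies. The optimality of $\hat\theta$ and part (c) give
\begin{align*}
F(\hat\theta-\theta^*)\le F(\tilde\theta-\theta^*)+n\lambda\|\tilde\theta\|_2^2\lesssim k+\log(1/\delta)+n\|\tilde\theta-\theta^*\|_\bE^2.
\end{align*}
Part (b) now yields
\begin{align*}
\|\hat\theta-\theta^*\|_\bE^2\lesssim\frac{k+\log(1/\delta)}n+\|\tilde\theta-\theta^*\|_\bE^2\lesssim\frac{\tau^2}\Gamma.
\end{align*}
For large $\Gamma$, Lemma~\ref{lem:policy}, applied with $\hat\bS^\pre$ and $\lambda_0$, shows that the returned policy is $\varepsilon$-optimal. This proves Theorem~\ref{thm:unknown1}.\hfill$\square$

\end{document}
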